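\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{The multigrid shifted-Laplace preconditioner does not scale linearly for the Helmholtz equation in a lossy cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many GMRES iterations the Helmholtz equation requires when the complex shifted-Laplace preconditioner is applied by $N$ multigrid $V$-cycles. We treat the Dirichlet problem in the unit square and cube, with wavenumber $\kappa$ and constant losses $\sigma\geq\kappa$ that do not exceed the shift. The cycle uses uniform multilinear elements, Jacobi smoothing and an exact solve on a coarsest mesh of size $H$, with $\kappa H$ fixed. The exact shifted inverse gives $O(Q)$ iterations, where $Q=\kappa^2/\sigma$. We prove that for small $\kappa H$ and every fixed $N$, the worst-case count is of exact order $Q^{\pi/(\pi-\Theta)}$, uniformly in the number of levels. The angle $\Theta$ is read off from the Fourier symbol of the cycle and is always positive. In this regime, an order of $\log\log Q$ cycles is necessary and sufficient for linear growth. Without smallness of $\kappa H$, and for any given number of levels and cycles, a lower bound with an exponent larger than one holds for all but finitely many fine grid resolutions $\kappa h\leq1$.
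\end{abstract}

\section{Introduction}

The cost of solving the discretized Helmholtz equation iteratively is governed by the growth of the iteration count with the wavenumber $\kappa$. A standard solver combines a Krylov subspace method with the complex shifted-Laplace preconditioner \cite{EVO,EOV}, a descendant of the Laplace preconditioner \cite{BGT}. Artificial losses of size $\beta\kappa^2$ are added to the equation, and the damped problem is solved approximately, usually by a single multigrid cycle. The number of iterations is commonly described as linear in $\kappa$, based on experiments such as those in \cite{EOV}.

The theory behind this description concerns the exact inverse of the shifted operator. In a medium with constant losses $\sigma$, the preconditioned spectrum then lies on a circle \cite{GEV}, and $O(Q)$ iterations suffice, where $Q=\kappa^2/\sigma$ is the quality factor of the medium. For a fixed conductivity $\sigma$ is proportional to $\kappa$, so this is the linear law. Shifts small enough to give a bounded count with the exact inverse were identified in \cite{GGS}, whereas the multigrid analysis in \cite{CG} requires a shift of order $\kappa^2$. The resulting lack of a theory for the approximate inverse is pointed out in \cite{GSV}. Fourier analysis of the cycle has been used to choose its parameters \cite{EOV,CV,FWZ}. Bounded counts are known for a different class of methods, which solve an unshifted problem on a sufficiently accurate coarse space, see e.g.\ \cite{GN,GST}.

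Our starting point is the work of Hannukainen \cite{Ha11}, who studied the effect of the inner iteration for the Laplace preconditioner in lossy media. He bounded the perturbation of the field of values (FOV) caused by using $N$ cycles. To keep the origin outside the FOV, this bound asks for $N$ of order $\log\kappa$. His experiments showed that $N$ strongly affects the iteration count, but that nothing special happens when the origin enters the FOV. GMRES bounds that allow the origin in the FOV have since been developed, e.g.\ in \cite{Ha15,CrG,Em,ChG}. They are upper bounds, and they do not decide whether a fixed number of cycles costs only a constant factor, or how fast $N$ has to grow if it costs more.

In this paper, we answer both questions for the shifted-Laplace preconditioner on a model problem. We consider the unit square and cube with Dirichlet conditions and constant losses, $\kappa\leq\sigma\leq\beta\kappa^2$. The inner solver is the Galerkin $V$-cycle with damped Jacobi smoothing for uniform multilinear elements. The coarsest problem is solved exactly on a mesh of size $H$, and $\kappa H$ is kept fixed. If $\kappa H$ is small, we show that for each fixed $N$ the worst-case number of GMRES iterations is bounded above and below by constant multiples of
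\begin{equation}\label{eq:law}
Q^{p},\qquad p=\frac{\pi}{\pi-\Theta},\qquad\text{where}\quad c^N\leq\Theta\leq\gamma^N
\end{equation}
for some $c,\gamma\in(0,1)$; see Theorem \ref{th:main}. The constants do not depend on the number of levels, so the fine grid may be as accurate as desired. Thus no fixed number of cycles gives linear growth, although the cycle converges uniformly for the shifted problem. The number of cycles needed to restore linear growth is of order $\log\log Q$ (Corollary \ref{co:loglog}). If the numbers of levels and cycles are fixed, a lower bound with an exponent larger than one also holds without smallness of $\kappa H$, for all but finitely many fine grid resolutions $\kappa h\leq1$ (Theorem \ref{th:general}). To our knowledge, these are the first lower bounds that exclude linear growth for this algorithm.

The reason for (\ref{eq:law}) is anisotropy. The cycle treats a propagating wave with a small phase error that depends on the direction of the wave, and $\Theta$ is the spread of this error. Near the origin, the circle of eigenvalues therefore opens into a double wedge of angle $\Theta$. A corner of the spectrum changes the exponent in polynomial approximation, and it is invisible to the convex FOV. The link between corners and exponents is classical, see \cite{Ne,DTT}. Two things have to be added to it here. First, the spectrum is a finite set, and we must show that GMRES cannot profit from removing eigenvalues individually. Second, we must show that the phase errors never cancel, for any number of cycles.

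The effect is asymptotic, as $p$ is close to one for an accurate cycle. Absorbing boundary conditions, variable coefficients and cycles with $H$ independent of $\kappa$ are not covered.

The paper is organized as follows. Section 2 introduces the model problem and its Fourier representation, and Section 3 contains the tools for GMRES. A general lower bound is proved in Section 4 and applied to the $V$-cycle in Sections 5 and 6. We close with examples.

\section{Preliminaries}

Let $\Omega=(0,1)^d$, $d=2,3$. We study the problem
\begin{equation*}
-\Delta u-(\kappa^2-\ii\sigma)u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation*}
A shift parameter $\beta\in(0,1]$ is fixed, and throughout the paper $\sigma$ is a constant with
\begin{equation}\label{eq:range}
\kappa\leq\sigma\leq\beta\kappa^2 .
\end{equation}
We write $Q=\kappa^2/\sigma$ and $\delta=1/Q$, so that $1/\kappa\leq\delta\leq\beta$.

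Let $1/H$ be an even integer. The uniform Cartesian mesh of size $H$ is refined $\ell\geq1$ times to the mesh size $h=2^{-\ell}H$. We set $\tau=\kappa H$ and assume $\kappa h\leq1$. Let $K$ and $M$ be the stiffness and mass matrices of the continuous multilinear elements on the finest mesh. The system matrix and the shifted matrix are
\begin{equation*}
A=K-(1-\ii\delta)\kappa^2M,\qquad A_\beta=K-(1-\ii\beta)\kappa^2M .
\end{equation*}

Let $P_j$ be the prolongation from level $j$ to level $\ell$, and let $d_j$ be the common value of the diagonal entries of $P_j^TA_\beta P_j$. We fix $\nu\geq1$ and $\omega\in(0,1]$. The $V$-cycle for $A_\beta$ with $\nu$ pre- and postsmoothing steps of the Jacobi method with damping $\omega$ has the error propagation matrix
\begin{equation}\label{eq:E}
\begin{gathered}
E=S'(I-\Pi)S,\qquad \Pi=P_0(P_0^TA_\beta P_0)^{-1}P_0^TA_\beta,\qquad R_j=\omega d_j^{-1}P_jP_j^TA_\beta,\\
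S=(I-R_1)^\nu\cdots(I-R_\ell)^\nu,\qquad S'=(I-R_\ell)^\nu\cdots(I-R_1)^\nu .
\end{gathered}
\end{equation}
Taking $N$ cycles from a zero initial guess gives the preconditioner $B_N=(I-E^N)A_\beta^{-1}$. We apply GMRES to $AB_N$.

The constants $c,C>0$ may depend on $d,\beta,\nu,\omega$. Any further dependence is stated.

\subsection*{Fourier representation}

On these meshes the usual Fourier analysis of multigrid \cite{TOS} is exact. We use $H$ as the unit of length, so that the wavenumber is $\tau$ and level $j$ has the mesh size $h_j=2^{-j}$. A grid function is extended to be odd and $2/H$-periodic in every variable. All matrices above are then restrictions of their periodic counterparts, which commute with the reflections $x_i\mapsto-x_i$. Define
\begin{equation*}
\mu(t)=\frac{6(1-\cos h_\ell t)}{h_\ell^2(2+\cos h_\ell t)},\qquad
\hat m(\xi)=\prod_{i=1}^d\frac{2+\cos h_\ell\xi_i}{3},\qquad
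g(\xi)=\frac1{\tau^2}\sum_{i=1}^d\mu(\xi_i)-1 .
\end{equation*}
The function $\mu$ is even, and on $[0,\pi/h_\ell]$ it is increasing with $\mu(t)\geq t^2$. Up to a common factor, $K+\kappa^2M$, $A$ and $A_\beta$ multiply the grid function $e^{\ii\xi\cdot x}$ by
\begin{equation*}
\tau^2\hat m\,(g+2),\qquad \tau^2\hat m\,(g+\ii\delta),\qquad a(\xi)=\tau^2\hat m\,(g+\ii\beta).
\end{equation*}

Let $\mathcal A$ be the set of $\eta\in2\pi\mathbb Z^d$ with $-\pi/h_\ell<\eta_i\leq\pi/h_\ell$. The periodic operators leave invariant the space of grid functions $\sum_{\eta\in\mathcal A}u_\eta e^{\ii(\xi+\eta)\cdot x}$. We denote the matrix of $E$ on this space by $E(\xi)$, and similarly for other operators. The index $\perp$ stands for all $\eta\neq0$. With the trigonometric polynomials
\begin{equation*}
\chi_j(\xi)=\prod_{i=1}^d\Big(\frac{h_\ell\sin(h_j\xi_i/2)}{h_j\sin(h_\ell\xi_i/2)}\Big)^2
\end{equation*}
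we have
\begin{equation}\label{eq:symbols}
\begin{aligned}
R_j(\xi)_{\eta\eta'}&=\frac{\omega h_j^2\,\chi_j(\xi+\eta)\chi_j(\xi+\eta')\,a(\xi+\eta')}{\frac83-(\frac23)^d(1-\ii\beta)\tau^2h_j^2}\qquad\text{if }\eta-\eta'\in\frac{2\pi}{h_j}\mathbb Z^d,\\
\Pi(\xi)_{\eta\eta'}&=\frac{\chi_0(\xi+\eta)\chi_0(\xi+\eta')\,a(\xi+\eta')}{\sum_{\eta''\in\mathcal A}\chi_0(\xi+\eta'')^2a(\xi+\eta'')},
\end{aligned}
\end{equation}
and the remaining entries of $R_j(\xi)$ vanish. The denominators have positive imaginary parts, so these formulas define $E(\xi)$ for all real $\xi$. The matrix $A_\beta^{-1}(AB_N)A_\beta$ is represented by
\begin{equation*}
T(\xi)=D(\xi)\big(I-E(\xi)^N\big),\qquad D=\diag(D_\eta),\qquad D_\eta=\frac{g(\xi+\eta)+\ii\delta}{g(\xi+\eta)+\ii\beta}.
\end{equation*}

We use two consequences of this representation. Let $\|b\|_*^2=b^*(K+\kappa^2M)^{-1}b$ and $\|u\|_\xi^2=\sum_\eta|a(\xi+\eta)|\,|u_\eta|^2$. Since $|g+\ii\beta|$ is comparable to $g+2$, every polynomial $q$ satisfies
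\begin{equation}\label{eq:F1}
\|q(AB_N)\|_*\leq C\sup_{\xi\in[-\pi,\pi]^d}\|q(T(\xi))\|_\xi .
\end{equation}
Next, let $\mathcal L$ be the set of $\xi$ whose components are odd multiples of $\pi H$. This is a grid of spacing $2\pi\tau/\kappa$, and
\begin{equation}\label{eq:F2}
\text{for $\xi\in\mathcal L$, every eigenvalue of $T(\xi)$ is an eigenvalue of $AB_N$.}
\end{equation}
Indeed, no component of $\xi$ lies in $\pi\mathbb Z$. The $2^d$ reflections of $\xi$ are therefore distinct modulo $2\pi$, and the odd part of an eigenvector is not zero.

The central objects of the paper are
\begin{equation*}
W(\xi)=\big(I-E(\xi)^N\big)^{-1},\qquad \phi(\xi)=W(\xi)_{00},\qquad \Gamma=\{\xi\in[-\pi/h_\ell,\pi/h_\ell]^d\;|\;g(\xi)=0\}.
\end{equation*}
The set $\Gamma$ consists of the propagating wave vectors and lies in the ball $|\xi|\leq\tau$. These objects depend on $\tau,\ell,N$, but not otherwise on $\kappa$ or $\sigma$.

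Let $\varpi$ be the inverse of the analytic function $\operatorname{sign}(t)\sqrt{\mu(t)}$, applied to vectors componentwise. For an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$, the formula
\begin{equation}\label{eq:coord}
\xi(s,y,\zeta)=\varpi\Big(\tau\sqrt{1+y}\,\big(\cos\zeta\,(\cos s\,\mathbf e_1+\sin s\,\mathbf e_2)+\sin\zeta\,\mathbf e_3\big)\Big),\qquad |y|,|\zeta|\leq\tfrac12,
\end{equation}
defines local coordinates in which $g=y$. If $d=2$, we put $\zeta=0$. The coordinate map and its local inverse have derivatives bounded independently of $\ell$. By an \emph{arc} we mean a curve $\xi(s,0,0)$, $s_-\leq s\leq s_+$, with $s_+-s_-\leq\pi$. Any two points of $\Gamma$ are joined by an arc.

\section{Convergence of GMRES}

After $k$ steps for a matrix $T$ and an initial residual $b$, GMRES has minimized $\|q(T)b\|$ over polynomials of degree at most $k$ with $q(0)=1$. We define $n(T)$ as the least number of steps that halves the residual for every $b$. A reduction by the factor $2^{-j}$ then takes at most $j\,n(T)$ steps.

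For $AB_N$ we use the norm $\|\cdot\|_*$. Our lower bounds hold with the same constants in every inner product norm. The upper bounds carry over to the Euclidean norm with an additional factor $C(\tau)\ell$, because $K+\kappa^2M$ has a condition number of at most $C(\tau)4^\ell$.

The first lemma gives upper bounds. Its proof borrows the Mittag-Leffler solution operator from the theory of fractional evolution equations, see e.g.\ \cite{Pr}.

\begin{lemma}\label{le:wedge}
Let $\Sigma$ be a closed sector with vertex $0$ and opening $\pi/p$, where $1\leq p\leq2$. For $t_0,t_1\geq1$ there is a polynomial $q$ of degree at most $C(t_0t_1)^p$ with $q(0)=1$ such that $\|q(T)\|\leq1/2$ whenever
\begin{equation*}
\|T\|\leq t_0\quad\text{and}\quad\|(T+w)^{-1}\|\leq t_1\quad\forall w\in\Sigma .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\alpha=1/p$ and $t=4et_1$. After a rotation, $\Sigma=\{|\arg w|\leq\alpha\pi/2\}$. For large $x$, the Neumann series and Laplace inversion of the powers $s^{-\alpha j-3}$ give
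\begin{equation*}
\sum_{j\geq0}\frac{2(-tT)^j}{\Gamma(\alpha j+3)}=\frac1{\pi\ii}\int_{\Re s=x}e^ss^{\alpha-3}(s^\alpha+tT)^{-1}\,ds,
\end{equation*}
where $\Gamma(\cdot)$ is Euler's function. For $\Re s\geq1$ the integrand is holomorphic and bounded by $e^{\Re s}|s|^{-2}t_1/t$. Moving the line to $x=1$ shows that the sum has norm at most $et_1/t=1/4$. Since $\Gamma(\alpha j+3)\geq2(\alpha j/e)^{\alpha j}$, the $j$th term has norm at most $2^{-j}$ when $j\geq2e(2tt_0)^p$. Truncating the series there gives $q$.
\end{proof}

For lower bounds, eigenvalues are sufficient even if $T$ is not normal.

\begin{lemma}\label{le:eig}
Let $\mathcal S$ be a set of eigenvalues of $T$, and let $n(T)<\infty$. For every $j\geq1$ there is a polynomial $q$ of degree at most $j\,n(T)$ with $q(0)=1$ and $|q|\leq2^{1-j}|\mathcal S|$ on $\mathcal S$.
\end{lemma}

\begin{proof}
Choose a unit left eigenvector $y_\lambda$ for each $\lambda\in\mathcal S$. If $b$ is uniformly distributed on the unit sphere of their span, then $|\langle b,y_\lambda\rangle|<t$ has probability at most $|\mathcal S|t^2$. Hence some unit vector $b$ satisfies $|\langle b,y_\lambda\rangle|\geq1/(2|\mathcal S|)$ for all $\lambda$. Halving the residual $j$ times gives $q$ with $|q(\lambda)\langle b,y_\lambda\rangle|\leq\|q(T)b\|\leq2^{-j}$.
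\end{proof}

It remains to pass from a finite set to a continuum. We use Cartan's lemma \cite[Lecture 11]{Le}: given $z_1,\dots,z_k\in\mathbb C$ and $\rho>0$, we have $\prod_j|z-z_j|\geq(\rho/2e)^k$ outside at most $k$ discs whose radii sum to at most $\rho$. Let $\DD(z,\rho)$ denote a closed disc. We say that $\mathcal S$ is \emph{$(m,\varepsilon)$-thick} in $\DD(z,\rho)$, where $0<\varepsilon\leq1$, if $\mathcal S\cap\DD(z,\rho)$ cannot be covered by at most $m$ discs whose radii sum to at most $\varepsilon\rho$. The next lemma is a version of the classical minimum modulus estimate.

\begin{lemma}\label{le:local}
Let $\mathcal S$ be $(m,\varepsilon)$-thick in $\DD(z,\rho)$, and let $q$ be a polynomial with $|q|\leq1$ on $\mathcal S$. If $\log|q|\leq Y$ on $\DD(z,4\rho)$ and $0\leq Y\leq m/2$, then
\begin{equation*}
\log|q(z)|\leq\Big(1-\frac1{\log_2(16e/\varepsilon)}\Big)Y .
\end{equation*}
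\end{lemma}

\begin{proof}
We may assume $|q(z)|>1$. Let $z_1,\dots,z_k$ be the zeros of $q$ with $|z_j-z|<2\rho$, and let $\mathcal G$ be the Green function of $\DD(z,4\rho)$. Then
\begin{equation*}
Y-\log|q|=v+\sum_{j=1}^k\mathcal G(\cdot,z_j),
\end{equation*}
where $v\geq0$ is harmonic in the interior of $\DD(z,2\rho)$. Evaluating at $z$ gives
\begin{equation*}
v(z)+k\log2\leq Y-\log|q(z)|\leq Y,
\end{equation*}
so $k\leq m$. By Cartan's lemma and thickness, some $z'\in\mathcal S\cap\DD(z,\rho)$ satisfies $\prod_j|z'-z_j|\geq(\varepsilon\rho/2e)^k$. We have $\mathcal G(z',z_j)\leq\log(8\rho/|z'-z_j|)$, and $v(z')\leq3v(z)$ by Harnack's inequality. Evaluating at $z'$ yields
\begin{equation*}
Y\leq3v(z)+k\log(16e/\varepsilon)\leq\log_2(16e/\varepsilon)\,\big(Y-\log|q(z)|\big).\qedhere
\end{equation*}
\end{proof}

The last tool is Carleman's method, see \cite[Appendix G]{GM}.

\begin{lemma}\label{le:carleman}
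Let $q$ be a polynomial, $u=\max(\log|q|,0)$ and $U(r)=\max_{|z|\leq r}u$. Let $1\leq p\leq2$, $0<r\leq r_0$, and let $\vartheta$ be continuous with $0\leq\vartheta\leq1/8$. Assume that for $r<t<r_0$, every circular arc of $\{|z|=t\}$ on which $u>0$ has an angle of at most $\pi/(p-2\vartheta(t))$. Then
\begin{equation*}
U(2r)\leq C\exp\Big(4\int_r^{r_0}\vartheta(t)\,\frac{dt}t\Big)\Big(\frac r{r_0}\Big)^pU(3r_0).
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $4r\leq r_0$ and $U(2r)>0$. Write $z=e^{x+\ii\theta}$ and $f(x)^2=\int_0^{2\pi}u^2\,d\theta$. As $u$ is subharmonic, $f$ is nondecreasing and $U(2r)\leq Cf(\log4r)$. The function $u^2$ has a locally Lipschitz gradient and $\Delta u^2=2|\nabla u|^2$. Hence
\begin{equation*}
(f')^2+ff''=\int_0^{2\pi}(u_x^2+u_\theta^2)\,d\theta,\qquad\text{while}\qquad (f')^2\leq\int_0^{2\pi}u_x^2\,d\theta .
\end{equation*}
Thus $f$ is convex for $x\geq\log4r$. Wirtinger's inequality on each circular arc gives $f''\geq(p-2\vartheta)^2f$ for $\log4r<x<\log r_0$, and so $(f'+pf)'\geq(p-4\vartheta)(f'+pf)$ there. We integrate this inequality and use $f'(\log r_0)\leq f(1+\log r_0)\leq CU(3r_0)$.
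\end{proof}

\section{Inexact shifted-Laplace inverse}

In this section, we show that any variation of the argument of $\phi$ along $\Gamma$ raises the exponent. The details of the cycle play no role, and it need not converge.

\begin{assumption}\label{as:L}
There are an arc, a constant $C_0$ and a weighted Euclidean norm on $\mathbb C^{\mathcal A}$ with the following properties. Within the distance $1/C_0$ from the arc, $W$ exists, $W$ and its derivatives up to order two are bounded by $C_0$, and
\begin{equation*}
|\phi(\xi)|\geq1/C_0,\qquad|g(\xi+\eta)|\geq1/C_0\quad\forall\eta\in\mathcal A\setminus\{0\}.
\end{equation*}
A continuous argument $\theta(s)$ of $\phi(s)=\phi(\xi(s,0,0))$ satisfies $\Theta:=|\theta(s_+)-\theta(s_-)|\in(0,\pi/3]$.
\end{assumption}

The constants of this section may depend on $\tau$ and $C_0$, but not on $\Theta,\ell,N,\kappa$ or $\sigma$.

A number $\lambda$ is an eigenvalue of $T(\xi)$ if and only if $D-\lambda W$ is singular. Since $|\nabla g|\leq C(g+2)$, the block $D_\perp$, its inverse and their first derivatives are bounded near the arc. For small $\lambda$ we can therefore take a Schur complement. In the coordinates (\ref{eq:coord}), the eigenvalue equation becomes
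\begin{equation}\label{eq:eig}
y+\ii\delta=\lambda\Phi,\qquad\Phi=(y+\ii\beta)\big(\phi+\lambda W_{0\perp}(D_\perp-\lambda W_{\perp\perp})^{-1}W_{\perp0}\big).
\end{equation}
The function $\Phi(s,y,\zeta,\lambda)$ has bounded first derivatives, and
\begin{equation}\label{eq:Phi}
|\Phi-\ii\beta\phi(s)|+|\partial_s\Phi-\ii\beta\phi'(s)|\leq C(|y|+|\zeta|+|\lambda|).
\end{equation}
If $|y|+|\zeta|+\delta$ is small, the contraction principle gives a unique small root $\lambda(\xi)$ of (\ref{eq:eig}). It satisfies
\begin{equation}\label{eq:lip}
|\lambda|\leq C(|y|+\delta),\qquad|\partial_y\lambda|\leq C,\qquad|\partial_s\lambda|+|\partial_\zeta\lambda|\leq C|\lambda| .
\end{equation}
Let $\mathcal S$ be the set of these roots for $\xi\in\mathcal L$. By (\ref{eq:F2}) it consists of eigenvalues of $AB_N$, and $|\mathcal S|\leq C\kappa^3$. The following lemma says that $\mathcal S$ is thick close to the four edges of a double wedge.

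\begin{lemma}\label{le:thick}
Under Assumption \ref{as:L}, there are $c_0,c,C>0$ with the following property. Let $r>0$ and
\begin{equation*}
\vartheta=\vartheta(r):=(r+\delta/r)^{1/24}\leq c_0\Theta .
\end{equation*}
Then there are points $z_1(r),z_2(r)$ of modulus $r$, making an angle between $\Theta-2\vartheta$ and $\Theta$, such that $\mathcal S$ is $(c\vartheta\kappa^2\rho^2/r,\,c\vartheta)$-thick in every disc $\DD(z',\rho)\subset\DD(\pm z_i,\vartheta^3r)$ with $\rho\geq C/\kappa$.
\end{lemma}

\begin{proof}
Note that $r\leq\vartheta^3$ and $1/\kappa\leq\delta\leq r\vartheta^3$. We may assume $\theta(s_+)>\theta(s_-)$. There is an interval on which $\theta$ passes from $\theta(s_-)$ to $\theta(s_-)+\vartheta$ and stays between these values. It contains a point $s_1$ with $|\theta'(s_1)|\geq\vartheta/\pi$. In the same way we find $s_2$ with $\theta(s_+)-\vartheta\leq\theta(s_2)\leq\theta(s_+)$ and $|\theta'(s_2)|\geq\vartheta/\pi$. We set $z_i=-\ii re^{-\ii\theta(s_i)}$.

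Fix $z=\pm z_i$ and consider the region
\begin{equation}\label{eq:region}
|s-s_i|\leq c_1\vartheta,\qquad|y|,|\zeta|\leq Cr,\qquad\lambda\in\DD(z,\vartheta^3r).
\end{equation}
There (\ref{eq:Phi}) gives
\begin{equation*}
\Im(\lambda\partial_s\Phi)=\pm\beta r|\phi(s_i)|\,\theta'(s_i)+O(c_1r\vartheta+r\vartheta^3).
\end{equation*}
We choose first $c_1$ and then $c_0$ small. Then $\Im(\lambda\partial_s\Phi)$ has a fixed sign and modulus at least $cr\vartheta$ in (\ref{eq:region}). At $s=s_i$ we have $\Im(\lambda\Phi)-\delta=O(r\vartheta^3)$. Hence $\Im(\lambda\Phi)-\delta$ has fixed and opposite signs at $s=s_i\pm c_1\vartheta/2$.

We first produce many eigenvalues in $\DD(z',\rho)$. Put $\lambda=z'$ and $\zeta=0$. The real part of (\ref{eq:eig}) determines a continuous function $y(s)=O(r)$ by contraction. By the sign change, the imaginary part holds at some $s'$ with $|s'-s_i|\leq c_1\vartheta/2$. Choose $C_1$ so that every coordinate cube of side $C_1/\kappa$ contains a point of $\mathcal L$. By (\ref{eq:lip}), the box
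\begin{equation*}
\mathcal B=\{\,|y-y(s')|\leq c\rho,\quad|s-s'|\leq c\rho/r,\quad|\zeta|\leq C_1/\kappa\,\}
\end{equation*}
is mapped into $\DD(z',\rho)$ by $\lambda(\cdot)$. As $\rho\geq C/\kappa$, it contains at least $c_2\kappa^2\rho^2/r$ points of $\mathcal L$.

Next we show that their images do not cluster. Subtracting (\ref{eq:eig}) at two points of $\mathcal B$ gives
\begin{equation*}
y-\tilde y=\int_{\tilde s}^s\lambda\,\partial_s\Phi\,ds+O\big(r|y-\tilde y|+|\lambda-\tilde\lambda|+r/\kappa\big),
\end{equation*}
where the variables other than $s$ are frozen in the integral. Taking absolute values bounds $|y-\tilde y|$ by $C(r|s-\tilde s|+|\lambda-\tilde\lambda|+r/\kappa)$. Taking imaginary parts bounds $cr\vartheta|s-\tilde s|$ by the remainder. Since $r\leq\vartheta^3$, these two bounds combine to
\begin{equation*}
|y-\tilde y|+r|s-\tilde s|\leq C\vartheta^{-1}\big(|\lambda-\tilde\lambda|+r/\kappa\big).
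\end{equation*}
Therefore a disc of radius $t$ contains the images of at most
\begin{equation*}
C\Big(1+\frac{\kappa t}\vartheta\Big)\Big(\frac1\vartheta+\frac{\kappa t}{r\vartheta}\Big)\leq C\Big(\frac1\vartheta+\frac{\kappa t}{r\vartheta}+\frac{\kappa^2t^2}{r\vartheta^2}\Big)
\end{equation*}
points of $\mathcal B\cap\mathcal L$. Sum this over at most $c\vartheta\kappa^2\rho^2/r$ discs with total radius at most $c\vartheta\rho$. As $\kappa\rho\geq1$, the sum is at most $Cc\,\kappa^2\rho^2/r$, which is less than $c_2\kappa^2\rho^2/r$ for small $c$.
\end{proof}

The number of eigenvalues at the smallest scales may be far below the degree of the GMRES polynomial. We therefore work inwards from large radii, and use what is known on the outer circles to control the polynomial on the next one.

\begin{theorem}\label{th:lower}
Let Assumption \ref{as:L} and (\ref{eq:range}) hold, and let $p=\pi/(\pi-\Theta)$. There are $c,\kappa_0>0$, depending only on $d,\beta,\tau$ and $C_0$, such that
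\begin{equation*}
n(AB_N)\geq c\,\Theta^{96}Q^p\qquad\text{for }\kappa\geq\kappa_0 .
\end{equation*}
\end{theorem}

\begin{proof}
We have $1<p\leq3/2$. We may decrease the constant $c_0$ of Lemma \ref{le:thick}. Put
\begin{equation*}
r_0=\tfrac12(c_0\Theta)^{24},\qquad r_1=\delta/r_0,\qquad L=\log\kappa,\qquad\Lambda=\log(1/r_0).
\end{equation*}
It suffices to prove $n(AB_N)\geq c(r_0/r_1)^p/\Lambda$, because the right hand side is at least $cr_0^4Q^p$. We may thus assume $r_1<r_0$. Lemma \ref{le:thick} applies for all $r\in[r_1,r_0]$, and $\int_{r_1}^{r_0}\vartheta(t)\,dt/t\leq C$.

We claim that for a sufficiently small $c_3$, every polynomial $q$ of degree $k$ satisfies
\begin{equation}\label{eq:claim}
k\leq c_3L(r_0/r_1)^p/\Lambda\quad\text{and}\quad|q|\leq1\text{ on }\mathcal S\qquad\Longrightarrow\qquad|q(0)|\leq\kappa^2 .
\end{equation}
This proves the theorem. Indeed, for $j=\lceil6\log_2\kappa\rceil$ and large $\kappa$, the polynomial of Lemma \ref{le:eig} is smaller than $\kappa^{-2}$ on $\mathcal S$. Its degree, which is at most $j\,n(AB_N)$, must then exceed the bound in (\ref{eq:claim}).

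\emph{The outer scale.} Use Lemma \ref{le:thick} with $r=r_0$ and $\rho=\vartheta^3r_0$. Since $\vartheta\geq r_0^{1/24}$, the set $\mathcal S\cap\DD(0,2r_0)$ cannot be covered by $c\kappa^2r_0^2$ discs of total radius $cr_0^2$. For large $\kappa$ we have $k\leq Lr_0^3\kappa^{3/2}\leq c\kappa^2r_0^2$. Apply Cartan's lemma to the $k'\leq k$ zeros of $q$ in $\DD(0,6r_0)$. It gives $\lambda\in\mathcal S\cap\DD(0,2r_0)$ whose distances from these zeros have a product of at least $(cr_0^2)^{k'}$. For $|z|\leq3r_0$, each remaining zero contributes a factor of at most $9/4$ to $|q(z)/q(\lambda)|$. Hence
\begin{equation}\label{eq:outer}
\log|q|\leq Ck\Lambda\quad\text{on }\DD(0,3r_0).
\end{equation}

\emph{The induction.} Call a radius $t\in[r_1,r_0]$ good if $|q|\leq\kappa$ at the four points $\pm z_i(t)$. These points divide the circle into arcs with angles of at most $\pi-\Theta+2\vartheta\leq\pi/(p-2\vartheta)$. Let $r\in[r_1,r_0]$ and suppose that all $t\in(r,r_0)$ are good. For $r=r_0$ this is no condition. Lemma \ref{le:carleman} for $q/\kappa$ and (\ref{eq:outer}) give, for small $c_3$,
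\begin{equation}\label{eq:ind}
\log|q|\leq L+Ck\Lambda(r/r_0)^p\leq L+L(r/r_1)^p\quad\text{on }\DD(0,2r).
\end{equation}

We show that every $t$ with $\max(r/2,r_1)\leq t\leq r$ is good. Let $R=t/\delta$. Then $1/r_0\leq R\leq\kappa$, $\vartheta(t)\geq R^{-1/24}$ and $r/r_1\leq2r_0R$. By (\ref{eq:ind}), $\log|q|\leq LR^{3/2}$ on $\DD(0,2t)$. Set
\begin{equation*}
\rho=tR^{-1/6}=\delta R^{5/6},\qquad j_0=\lfloor R^{1/24}/4\rfloor .
\end{equation*}
Then $\rho\geq C/\kappa$ if $c_0$ is small, and $4j_0\rho\leq\vartheta(t)^3t$. Let $z=\pm z_i(t)$. By Lemma \ref{le:thick} and $\kappa\delta\geq1$, the set $\mathcal S$ is $(c\kappa R^{5/8},cR^{-1/24})$-thick in all discs of radius $\rho$ inside $\DD(z,4j_0\rho)$. As $R\leq\kappa$, we have $2LR^{3/2}\leq c\kappa R^{5/8}$ for large $\kappa$.

Let $Y_j$ be the maximum of $\max(\log|q|,0)$ on $\DD(z,4j\rho)$. Lemma \ref{le:local} gives $Y_j\leq(1-c/\log R)Y_{j+1}$ for $0\leq j<j_0$. Consequently
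\begin{equation*}
\log|q(z)|\leq LR^{3/2}\exp(-cj_0/\log R)\leq L,
\end{equation*}
provided that $c_0$ is small, since $R\geq1/r_0$. Thus $t$ is good.

After finitely many halvings we reach $r=r_1$, and (\ref{eq:ind}) gives $\log|q(0)|\leq2L$. This is (\ref{eq:claim}).
\end{proof}

\section{Multigrid preconditioner for a small $\kappa H$}

We now study the symbol of the $V$-cycle. In this section, every $o(1)$ is uniform in $\ell$ and $N$, and for matrices it refers to the operator norm.

At $\tau=0$, the cycle is the $V$-cycle for the periodic Poisson problem. Its smoother is a Richardson step whose length, multiplied by the largest eigenvalue, is at most $3\omega/2\leq3/2$. We use the classical convergence theorem \cite{BH,BP}: on functions modulo constants, the error propagation operator of this cycle is self-adjoint in the energy inner product and has its spectrum in $[0,\gamma_*]$, with $\gamma_*<1$ independent of the number of levels. The number $\gamma_*$ is also independent of the period, because the regularity constant on a torus is one. Hence, at $\tau=0$, the matrix $E(\xi)$ has the same two properties in the norm $\|\cdot\|_\xi$ for all $\xi\in[-\pi,\pi]^d\setminus\{0\}$. We put $\gamma=(1+\gamma_*)/2$.

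For $\eta\neq0$, let $k_\eta=\hat m(\eta)\sum_i\mu(\eta_i)$, which is comparable to $|\eta|^2$. For a complex number $\varepsilon\neq0$, the \emph{$\varepsilon$-coordinates} of $u\in\mathbb C^{\mathcal A}$ are
\begin{equation*}
x_0=\varepsilon u_0,\qquad x_\eta=k_\eta^{1/2}u_\eta\quad(\eta\neq0),
\end{equation*}
with the Euclidean norm. The entry $\phi=W_{00}$ is the same in all these coordinates. Let $e_0$ be the unit vector with index $0$. At $\xi=0$ and $\tau=0$, the row and the column of $R_j$ with index $0$ vanish. There we have
\begin{equation*}
S=\hat G:=\diag(1,G),\qquad S'=\hat G^T,\qquad\|I-R_j\|\leq1,
\end{equation*}
where $G$ is real and $\|G\|^2\leq\gamma_*$ by the theorem above.

\begin{lemma}\label{le:form}
Fix $C_1$. Let $\xi\in\mathbb C^d$, $\tau$ and $\varepsilon$ tend to zero subject to $|a(\xi)|\leq C_1|\varepsilon|^2$ and $|\xi|^2\leq C_1|\varepsilon|$. Then, in the $\varepsilon$-coordinates,
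\begin{equation*}
S=\hat G+o(1),\qquad S'=\hat G^T+o(1),\qquad\Pi=\frac{\bw\bw^TJ}{\bw^TJ\bw},
\end{equation*}
where $\bw$ and the diagonal matrix $J$ are holomorphic in $\xi$ for fixed $\varepsilon$, and
\begin{equation*}
\bw=\Big(1,\ \varepsilon^{-1}\sum_{i=1}^d\xi_i^2v_i\Big)+o(1),\qquad J=\diag\big(a(\xi)/\varepsilon^2,I\big)+o(1).
\end{equation*}
The $v_i$ are real orthogonal vectors with $|v_i|^2=(1-4^{-\ell})/12$. The same holds with $-\beta$ in place of $\beta$.
\end{lemma}

\begin{proof}
Let $b_\eta=\prod_i(1+h_j|\eta_i|)^{-1}$. For complex $|\xi|\leq7/h_j$ we have $|\chi_j(\xi+\eta)|\leq Cb_\eta^2$. Indeed, each quotient of sines in $\chi_j$ is an average of bounded exponentials, and its denominator is at least $ch_jh_\ell|\eta_i|$ when $h_j|\eta_i|$ is large. Cauchy's estimate then gives $|\nabla\chi_j(\xi+\eta)|\leq Ch_jb_\eta^2$ for $|\xi|\leq6$. For such $\xi$ and $\tau\leq1$, the symbol $a(\xi+\eta)$ is bounded by $C(1+|\eta|)^2$, and its derivatives in $(\xi,\tau)$ by $C(1+|\eta|)$.

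We first take $\varepsilon=1$ and $k_0=1$. By (\ref{eq:symbols}), $R_j$ is a scalar multiple of a direct sum of rank one blocks, one for each class of $\eta$ modulo $2\pi/h_j$. The two factors of a block have the entries
\begin{equation*}
h_jk_\eta^{1/2}\chi_j(\xi+\eta)\qquad\text{and}\qquad h_jk_\eta^{-1/2}\chi_j(\xi+\eta)a(\xi+\eta).
\end{equation*}
Since $h_j(1+|\eta|)b_\eta\leq C$, these entries are bounded by $Cb_\eta$ and their derivatives by $Ch_jb_\eta$. The sum of $b_\eta^2$ over a class is bounded. Hence
\begin{equation}\label{eq:dR}
\|\nabla_{\xi,\tau}R_j\|\leq Ch_j,\qquad|R_je_0|\leq Ch_j|a(\xi)|\qquad(|\xi|\leq6,\ \tau\leq1).
\end{equation}
In particular $\|I-R_j\|\leq1+Ch_j$. As $\sum_{j\geq1}h_j\leq1$, telescoping gives
\begin{equation*}
S=\hat G+O(|\xi|+\tau),\qquad Se_0=e_0+O(|a(\xi)|).
\end{equation*}
Passing to the $\varepsilon$-coordinates multiplies $S_{0\perp}$ by $\varepsilon$ and divides $S_{\perp0}=O(|\varepsilon|^2)$ by $\varepsilon$. This proves the claim for $S$, and the proof for $S'$ is the same.

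By (\ref{eq:symbols}), the formula for $\Pi$ holds with $\bw_0=\chi_0(\xi)$, $\bw_\eta=k_\eta^{1/2}\chi_0(\xi+\eta)/\varepsilon$, $J_{00}=a(\xi)/\varepsilon^2$ and $J_{\eta\eta}=a(\xi+\eta)/k_\eta=1+O(|\xi|+\tau)$. If $\eta_i$ is the only nonzero component of $\eta$, then
\begin{equation*}
k_\eta=4h_\ell^{-2}\sin^2(h_\ell\eta_i/2),\qquad\chi_0(\xi+\eta)=\xi_i^2k_\eta^{-1}\big(1+O(|\xi|)\big).
\end{equation*}
Let $v_i$ have the entries $k_\eta^{-1/2}$ at these $\eta$ and zero elsewhere. Its norm follows from $\sum_{j=1}^{m-1}\sin^{-2}(\pi j/m)=(m^2-1)/3$. In general, each nonzero $\eta_i$ contributes a factor $O(|\xi|^2\eta_i^{-2})$ to $\chi_0(\xi+\eta)$. The remaining part of $\bw$ therefore has the norm $O(|\xi|^4/|\varepsilon|)=o(1)$.
\end{proof}

The first consequence is that the cycle converges and is nearly self-adjoint.

\begin{lemma}\label{le:real}
As $\tau\to0$, the following hold uniformly in $\xi$.
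\begin{enumerate}
\item[(a)] For $\xi\in[-\pi,\pi]^d$, we have $\|E(\xi)\|_\xi\leq\gamma$, and in this norm $W(\xi)$ differs by $o(1)$ from a positive self-adjoint matrix.
\item[(b)] On a complex $c\tau$-neighborhood of the real ball $|\xi|\leq2\tau$, the matrix $W$ is holomorphic. In the $\tau$-coordinates,
\begin{equation*}
W=\diag\big(1,(I-(G^TG)^N)^{-1}\big)+o(1),\qquad|\phi-1|\leq o(1)\gamma^N .
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
For small real $\xi$ we use Lemma \ref{le:form} with $\varepsilon=|a(\xi)|^{1/2}$, which is comparable to $|\xi|+\tau$. On the set in (b), $|a(\xi)|$ is comparable to $\tau^2$ and we use $\varepsilon=\tau$. In both cases $\bw=e_0+o(1)$ and $|J_{00}|\geq c$. Hence $\Pi=e_0e_0^T+o(1)$ and
\begin{equation}\label{eq:Elim}
E=\diag(0,G^TG)+o(1)\qquad\text{as }(\xi,\tau)\to0 .
\end{equation}
In the first case, the coordinate norm agrees with $\|\cdot\|_\xi$ up to a factor $1+o(1)$. For real $\xi$ outside a fixed neighborhood of zero, the denominator of $\Pi$ is bounded below. By (\ref{eq:symbols}) and (\ref{eq:dR}), $E(\xi)$ then differs by $O(\tau)$ from its value at $\tau=0$.

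Thus in all cases $E$ is within $o(1)$ of a self-adjoint matrix with spectrum in $[0,\gamma_*]$. The statements on $W$ follow from the series $W=\sum_{j\geq0}E^{jN}$. The bound for $\phi-1$ also uses $Ee_0=o(1)$, which follows from (\ref{eq:Elim}).
\end{proof}

For small $\tau$ we can now define the angle in (\ref{eq:law}) by
\begin{equation}\label{eq:Theta}
\Theta=\max_\Gamma\arg\phi-\min_\Gamma\arg\phi .
\end{equation}
Lemma \ref{le:real} gives $\Theta\leq\gamma^N$. The main point is to bound $\Theta$ from below. If $\Theta$ were zero, the symbols for the shifts $\beta$ and $-\beta$ would be proportional on $\Gamma$, and hence also at complex wave vectors. We exhibit a complex wave vector at which they are far apart.

\begin{lemma}\label{le:angle}
Let $\xi(\psi)=\varpi(\tau\cos\psi,\tau\sin\psi,0)$, with the last component omitted if $d=2$. For every sufficiently small $\tau$ there is $c(\tau)>0$ such that, for all $\ell,N\geq1$, the oscillation $\Theta'$ of $\arg\phi(\xi(\psi))$ over $\psi\in\mathbb R$ is at least $c(\tau)^N$.
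\end{lemma}

\begin{proof}
Let $\varepsilon=\tau\sqrt{\ii\beta}$, and choose $\psi_0$ with $\tau^2\cos^2\psi_0=4\varepsilon$ and $\Im\psi_0>0$. On the strip $0\leq\Im\psi\leq\Im\psi_0+1$, the function $\xi(\psi)$ is holomorphic, $|\xi|^2\leq C\tau$ and $g(\xi)=0$. We mark the cycle for the shift $\pm\beta$ by the sign $\pm$. Then $a^\pm(\xi)=\pm\varepsilon^2\hat m(\xi)$, so Lemma \ref{le:form} applies on the whole strip. We work in the $\varepsilon$-coordinates.

\emph{Step 1: the point $\psi_0$.} Here $\xi_1^2/\varepsilon\to4$ and $\xi_2^2/\varepsilon\to-4$. Put
\begin{equation*}
\bw_*=(1,4v_1-4v_2),\qquad J_*=\diag(\pm1,I),\qquad\Pi_*=\frac{\bw_*\bw_*^TJ_*}{\bw_*^TJ_*\bw_*}.
\end{equation*}
Since $2\leq|4v_1-4v_2|^2\leq3$, the denominator lies in $[1,4]$ for both signs. Thus $E^\pm(\psi_0)=E_*+o(1)$, where $E_*=\hat G^T(I-\Pi_*)\hat G$ is real. With $z=\hat G^TJ_*\bw_*$ we have
\begin{equation*}
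X:=J_*(I-E_*)=\diag(0,I-G^TG)+\frac{zz^T}{\bw_*^TJ_*\bw_*}.
\end{equation*}
As $z$ is bounded and $z_0=\pm1$, the matrix $X$ is symmetric with $cI\leq X\leq CI$. The matrix $I-E_*=J_*X$ is self-adjoint in the $X$-inner product and has a bounded inverse. Hence $E_*$ has a real $X$-orthonormal eigenbasis $f_k$, with real eigenvalues $\lambda_k$ such that $|1-\lambda_k|\geq c$.

In this basis, the quadratic forms $J_*$ and $J_*E_*$ are diagonal, with the entries $1/(1-\lambda_k)$ and $\lambda_k/(1-\lambda_k)$. Moreover $J_*E_*=Y^TJ_*Y$ with $Y=(I-\Pi_*)\hat G$. So $J_*E_*$ has no more negative entries than $J_*$, which forces all $\lambda_k\geq0$. It follows that
\begin{equation*}
(I-E_*^N)^{-1}J_*=\sum_k\frac{1-\lambda_k}{1-\lambda_k^N}\,f_kf_k^T
\end{equation*}
is positive definite. For the minus sign, the entry $((I-E_*^N)^{-1})_{00}$ is therefore negative. For the plus sign, $E_*$ is symmetric with spectrum in $[0,1)$, and this entry is at least one.

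The spectrum of $E_*$ has a distance of at least $c$ from the unit circle, and its eigenbasis is well conditioned. The functions $1/(1-\lambda^N)$ are bounded uniformly in $N$ where $\big||\lambda|-1\big|\geq c/2$. By the Cauchy integral, replacing $E_*$ by $E^\pm(\psi_0)$ changes $(I-E_*^N)^{-1}$ by $o(1)$. We conclude that $\phi^\pm(\psi_0)$ are bounded and
\begin{equation}\label{eq:signs}
\Re\phi^+(\psi_0)\geq1-o(1),\qquad\Re\phi^-(\psi_0)\leq o(1),\qquad\max_{|\lambda|=1}\|(I-\lambda E^\pm(\psi_0))^{-1}\|\leq C .
\end{equation}

\emph{Step 2: removing the poles.} Let $b=\bw^TJ\bw$. On the strip, and for either sign,
\begin{equation*}
E=E'+b^{-1}UV^T,\qquad E'=S'S-e_0e_0^T,\quad U=(e_0,-S'\bw),\quad V=(be_0,S^TJ\bw).
\end{equation*}
Here $\|E'\|\leq\gamma$, and $b,E',U,V$ are holomorphic and bounded. For $|\lambda|=1$, put $F=(I-\lambda E')^{-1}$. The Woodbury formula reads
\begin{equation*}
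(I-\lambda E)^{-1}=F+\lambda FU\,(bI_2-\lambda V^TFU)^{-1}V^TF .
\end{equation*}
Let $\Delta(\lambda,\psi)=\det(bI_2-\lambda V^TFU)$. Then $\Delta$ and $\Delta\cdot(I-\lambda E)^{-1}$ are bounded holomorphic functions on the strip. At $\psi_0$ we have $|b|\geq c$, and by (\ref{eq:signs}) the matrix
\begin{equation*}
(I_2-\lambda b^{-1}V^TFU)^{-1}=I_2+\lambda b^{-1}V^T(I-\lambda E)^{-1}U
\end{equation*}
is bounded. Hence $|\Delta(\lambda,\psi_0)|\geq c$. Now let $\mathcal P(\psi)=\prod_{\lambda^N=1}\Delta^+(\lambda,\psi)\Delta^-(\lambda,\psi)$. Since
\begin{equation*}
(I-E^N)^{-1}=\frac1N\sum_{\lambda^N=1}(I-\lambda E)^{-1},
\end{equation*}
the functions $\mathcal P$ and $\mathcal P\phi^\pm$ are holomorphic and bounded by $C^N$ on the strip, and $|\mathcal P(\psi_0)|\geq c^N$.

\emph{Step 3: returning to the real line.} Let $\theta_0=\arg\phi^+(0)=o(1)$ and $Z=\mathcal P\cdot(\phi^+-e^{2\ii\theta_0}\phi^-)$. For real $\psi$ we have $\phi^-=\overline{\phi^+}$, so $|Z|\leq C^N\Theta'$. On the strip $|Z|\leq C^N$, and (\ref{eq:signs}) gives $|Z(\psi_0)|\geq c^N$. Hadamard's three lines theorem yields
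\begin{equation*}
c^N\leq C^N(\Theta')^{1/(1+\Im\psi_0)}.
\end{equation*}
As $\psi_0$ depends only on $\tau$ and $\beta$, the proof is complete.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is $\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ there are $c\in(0,1)$ and $C,\kappa_0>0$, independent of $\kappa,\sigma,\ell$ and $N$, such that the angle (\ref{eq:Theta}) satisfies
\begin{equation*}
c^N\leq\Theta\leq\gamma^N\qquad\text{for all }\ell,N\geq1 .
\end{equation*}
If $\kappa H=\tau$, $\kappa\geq\kappa_0$ and $\kappa\leq\sigma\leq\beta\kappa^2$, then
\begin{equation*}
c\,\Theta^{96}\,Q^{\pi/(\pi-\Theta)}\leq n(AB_N)\leq C\,Q^{\pi/(\pi-\Theta)}.
\end{equation*}
\end{theorem}

\begin{proof}
The bounds for $\Theta$ follow from Lemmas \ref{le:real} and \ref{le:angle}. Choose an arc joining points of $\Gamma$ at which $\arg\phi$ is smallest and largest. By Lemma \ref{le:real}(b) and Cauchy's estimates, $W$ has bounded derivatives near this arc in the $\tau$-coordinates. Also $g(\xi+\eta)\geq\pi^2/\tau^2-1$ for $\xi\in[-\pi,\pi]^d$ and $\eta\neq0$. Hence Assumption \ref{as:L} holds with $C_0$ independent of $\ell$ and $N$, and Theorem \ref{th:lower} gives the lower bound.

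For the upper bound, consider the sector
\begin{equation*}
\Sigma=\{w\in\mathbb C\;|\;\Re(w\phi(\xi'))\geq0\ \ \forall\xi'\in\Gamma\},
\end{equation*}
whose opening is $\pi-\Theta$. Fix $\xi\in[-\pi,\pi]^d$ and use the inner product of $\|\cdot\|_\xi$. We claim that for small $\tau$,
\begin{equation}\label{eq:cone}
\Re\big(w\langle Wy,y\rangle\big)\geq-\tfrac14|w|\,\|y\|\,\|Dy\|\qquad\forall w\in\Sigma,\ y\in\mathbb C^{\mathcal A}.
\end{equation}
Let $\xi'\in\Gamma$ be nearest to $\xi$, and recall that $\phi(\xi')=1+o(1)$. It suffices to show that $\langle Wy,y\rangle$ differs by $o(1)\|y\|\|Dy\|$ from a nonnegative multiple of $\phi(\xi')$. If $|\xi|\geq2\tau$, then $\|y\|\leq2\|Dy\|$, and this follows from Lemma \ref{le:real}(a). If $|\xi|\leq2\tau$, we still have $\|y_\perp\|\leq2\|Dy\|$. Lemma \ref{le:real} then takes care of the blocks $W_{\perp\perp}$, $W_{0\perp}$ and $W_{\perp0}$. For the remaining entry, Cauchy's estimate gives
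\begin{equation*}
|\phi(\xi)-\phi(\xi')|\leq o(1)\,|\xi-\xi'|/\tau\leq o(1)\,|g(\xi)|\leq o(1)\,|D_0| .
\end{equation*}
This proves (\ref{eq:cone}).

Since $\delta\leq\beta$, we have $|D_\eta|\leq1$ and, with $g=g(\xi+\eta)$,
\begin{equation}\label{eq:ReD}
\Re D_\eta=\frac{g^2+\beta\delta}{g^2+\beta^2}\geq\max\Big(|D_\eta|^2,\frac\delta\beta\Big).
\end{equation}
Let $w\in\Sigma$, $(T(\xi)+w)x=f$ and $y=W^{-1}x$. Then $Dy+wWy=f$, and $|w|\|y\|\leq2\|wx\|\leq2\|f\|+2\|Dy\|$. Testing the equation with $y$ and using (\ref{eq:cone}) and (\ref{eq:ReD}) gives
\begin{equation*}
\tfrac12\|Dy\|^2+\tfrac\delta{2\beta}\|y\|^2\leq\|f\|\|y\|+\tfrac12\big(\|f\|+\|Dy\|\big)\|Dy\| .
\end{equation*}
Hence $\|y\|\leq3\beta Q\|f\|$, and $\|(T(\xi)+w)^{-1}\|\leq CQ$ on $\Sigma$. Also $\|T(\xi)\|\leq2$. Lemma \ref{le:wedge} gives one polynomial $q$ of degree at most $CQ^{\pi/(\pi-\Theta)}$ with $\|q(T(\xi))\|_\xi\leq1/2$ for all $\xi$. By (\ref{eq:F1}), a fixed power of $q$ halves every residual.
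\end{proof}

The theorem determines how the number of cycles has to grow.

\begin{corollary}\label{co:loglog}
Under the assumptions of Theorem \ref{th:main}, there are $c_1,C_1>0$, independent of $\kappa,\sigma,\ell$ and $N$, such that for $Q\geq3$,
\begin{align*}
N\geq C_1\log\log Q\quad&\Longrightarrow\quad n(AB_N)\leq CQ,\\
N\leq c_1\log\log Q\quad&\Longrightarrow\quad n(AB_N)\geq c\,Q\,(\log Q)^{-48}\exp\big(\pi^{-1}\sqrt{\log Q}\big).
\end{align*}
In the second case, $n(AB_N)/Q\to\infty$ as $Q\to\infty$.
\end{corollary}

\begin{proof}
We have $\Theta/\pi\leq\pi/(\pi-\Theta)-1\leq\Theta$. For suitable $C_1$ and $c_1$, the first condition gives $\Theta\leq1/\log Q$ and the second gives $\Theta\geq(\log Q)^{-1/2}$.
\end{proof}

A perturbation argument for the FOV, as in \cite{Ha11}, would require $\gamma^N\leq c/Q$, that is, an order of $\log Q$ cycles. The corollary confirms that $N$ has to grow, but shows that much slower growth is enough.

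\section{Multigrid preconditioner for a general $\kappa H$}

In practice the coarsest mesh does not resolve the wave. The lower bound extends to this case by analyticity in $\tau$.

\begin{theorem}\label{th:general}
Fix $\ell,N\geq1$. For all but finitely many $\tau\in(0,2^\ell]$, there are $p>1$ and $c,\kappa_0>0$, depending on $\tau,\ell$ and $N$, such that
\begin{equation*}
n(AB_N)\geq c\,Q^p
\end{equation*}
whenever $\kappa H=\tau$, $\kappa\geq\kappa_0$ and $\kappa\leq\sigma\leq\beta\kappa^2$.
\end{theorem}

\begin{proof}
On the curve $\xi(\psi)$ of Lemma \ref{le:angle}, Cramer's rule gives $\phi=f_1/f_2$ with $f_2=\det(I-E^N)$. By (\ref{eq:symbols}), $f_1$ and $f_2$ are real analytic in $(\psi,\tau)\in\mathbb R\times(0,3\cdot2^\ell)$. So is
\begin{equation*}
Y=\Im\big(\overline{f_1f_2}\,(f_2\partial_\psi f_1-f_1\partial_\psi f_2)\big),
\end{equation*}
which equals $|f_1f_2|^2\partial_\psi\arg\phi$ where $f_1f_2\neq0$. By Lemma \ref{le:angle}, $Y(\cdot,\tau)$ does not vanish identically for $\tau\leq\tau_0$. The values of $\tau$ for which it does vanish identically have no accumulation point in $[\tau_0,2^\ell]$, so there are finitely many. Let $\tau$ be any other value.

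For $\eta\in\mathcal A\setminus\{0\}$, the analytic function $g(\xi(\psi)+\eta)$ is not identically zero. To see this, note that $\xi_1(\psi)$ and $\xi_2(\psi)$ each sweep the whole set $\{\mu\leq\tau^2\}$, a proper arc of the circle $\mathbb R/(2\pi/h_\ell)\mathbb Z$. No nontrivial rotation maps this arc into itself. Identical vanishing would thus force $\eta_1=\eta_2=0$, and for $d=3$ then also $\mu(\eta_3)=0$, so that $\eta=0$.

Hence there is a point $\psi$ at which $Y$ and all these functions are nonzero. A short arc around it satisfies Assumption \ref{as:L}, and Theorem \ref{th:lower} applies.
\end{proof}

For $\sigma=\kappa$ and a fixed number of points per wavelength outside the exceptional set, the worst-case iteration count thus grows at least like $\kappa^p$ with $p>1$.

\section{Examples}

\subsection{The two-grid cycle}

For $\ell=N=1$, the angle can be computed by hand. The matrix $S=S'=\diag(s_\eta)$ is diagonal. Write $a_\eta=\chi_0(\xi+\eta)^2a(\xi+\eta)$. For small $\tau$ and $\xi\in\Gamma$, the Sherman--Morrison formula gives
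\begin{equation*}
\phi=\frac{a_0+Y}{a_0+(1-s_0^2)Y},\qquad Y=\sum_{\eta\neq0}\frac{a_\eta}{1-s_\eta^2}.
\end{equation*}
Here $a_0=\ii\beta\tau^2(1+O(\tau^2))$ and $1-s_0^2=O(\tau^2)$. For $\eta$ on the $i$th axis, $a_\eta=\xi_i^4/16+O(\tau^5)$ and $s_\eta=(1-3\omega/2)^\nu+O(\tau)$. The other $a_\eta$ are $O(\tau^8)$. On the unit sphere, $\sum_i\xi_i^4$ ranges from $1/d$ to $1$. As $\tau=2\kappa h$, we obtain
\begin{equation*}
\Theta=\frac{d-1}{d}\,\frac{(\kappa h)^2}{4\beta\,\big(1-(1-3\omega/2)^{2\nu}\big)}+O\big((\kappa h)^3\big).
\end{equation*}
The angle comes from the difference in coarse grid dispersion between the axes and the diagonals, and additional smoothing does not remove the leading term. For $d=2$, $\beta=1/2$, $\omega=2/3$ and ten points per wavelength, this term is about $0.1$, which corresponds to $p\approx1.03$. The figure only indicates the size of the effect, since we have not computed $\tau_0$ or the remainder. An exponent of this size would be hard to distinguish from one in experiments.

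\subsection{Methods with linear growth}

For the exact shifted inverse we have $T(\xi)=D(\xi)$. Then (\ref{eq:ReD}) and Lemma \ref{le:wedge} with $p=1$ recover the bound $n(AA_\beta^{-1})\leq CQ$.

Linear growth also survives an inexact solve if the preconditioner is Hermitian. Let $B$ be positive definite and spectrally equivalent to $(K+\kappa^2M)^{-1}$, for instance one symmetric $V$-cycle for the real shift of \cite{LG}. For every vector $u$,
\begin{equation*}
\Re\big((\delta-2\ii)\,u^*Au\big)=\delta\,u^*(K+\kappa^2M)u .
\end{equation*}
This is the counterpart of the strip that contains the FOV in \cite{Ha11}. In the inner product induced by $B$, the matrix $AB$ is therefore bounded and its FOV has a distance of at least $c\delta$ from the origin. Lemma \ref{le:wedge}, or the estimate of \cite{BeGT}, gives $n(AB)\leq CQ$. For a fixed value of $\kappa h$, this includes a multiple of the identity as $B$.

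In the setting of Theorems \ref{th:main} and \ref{th:general}, a fixed number of complex shifted cycles is thus asymptotically slower in the worst case than one real shifted cycle. For fixed $\kappa h$ it is asymptotically slower than GMRES without a preconditioner. These comparisons concern the order in $Q$ only. At moderate $Q$, the constants may well favor the complex shift.

\end{document}
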